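\documentclass[onecolumn,aps]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Natural}{\mathbb{N}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfp}{\boldsymbol{p}}
\newcommand{\bfy}{\boldsymbol{y}}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{A short proof of the extrapolation bound for knowledge-informed neuro-integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lukashevich, Tyukin and Brilliantov proposed to solve aggregation equations over long times by extrapolating a reduced model fitted on a short interval, and gave an a priori bound on the error. We prove this bound in two short paragraphs, with no additional hypotheses and no auxiliary results. The argument works for any norm on the vector of initial conditions and parameters. For the sum of the norms of these two blocks, which the original proof uses implicitly, it gives the original bound. For the Euclidean norm, the original constant is too small in general, by a factor of up to $\sqrt2$. The constant obtained here is optimal for both norms. For sigmoid networks the same argument replaces a constant that is exponential in the time horizon by a linear one.
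\end{abstract}

\maketitle

\section{Introduction}

Polymers, colloids, cloud droplets and the particles of planetary rings all grow by the merging of smaller clusters. The densities of these clusters obey the Smoluchowski equations \cite{Krapivsky,Leyvraz}. Ever larger clusters appear as time goes on, so a long simulation needs many equations and is expensive even with fast low-rank solvers \cite{Matveev}.

Lukashevich, Tyukin and Brilliantov \cite{LTB} avoid much of this cost by extrapolation. They encode the size distribution in a few time-dependent coefficients, fit these on a short interval $[0,\tau]$ by the output of a small differential system, and use that output up to a much later time $T$. Their main theorem \cite[Theorem 2]{LTB} bounds the resulting error on $[0,T]$. A version of the bound is restated in the later work \cite{MTB}. We know of no proof other than the original one.

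In this work we give a shorter proof. It has two steps.
\begin{itemize}
\item We add a multiple of the distance between two parameter vectors to the distance between the corresponding states. The sum obeys a homogeneous inequality, which is solved by inspecting one maximum.
\item We compare the fitted output with a single reference output. The triangle inequality, used once on $[0,\tau]$ and once on $[0,T]$, then gives the bound.
\end{itemize}

The statement in \cite{LTB} needs one qualification. Its notation declares all norms to be Euclidean, while its proof treats the norm of a pair $(\bfx_0,\theta)$ as $\|\bfx_0\|+\|\theta\|$. With the latter norm the theorem is true as printed, and we prove it with a constant that is never larger. With the Euclidean norm it is false in general. For that case we give a counterexample and prove the bound with the best possible constant.

Section \ref{sec:formal} sets up the problem. Section \ref{sec:bounds} contains the assumptions, the theorem and its proof, and the application to neural networks. Section \ref{sec:discussion} compares the argument with earlier work, and Section \ref{sec:conclusion} concludes. Optimality of the constant and the counterexample are in the Appendix, on which the proof does not depend.

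\section{Dimensionality reduction for aggregation processes}\label{sec:formal}

\subsection{Truncated aggregation equations}

Let $\hat c_k(t)$ be the density of clusters of $k$ monomers, and let $K_{ij}$ be the merging rates. Keeping the sizes $k\le N$ gives
\begin{equation}\label{eq:smol}
\frac{d\hat c_k}{dt}=\frac12\sum_{i+j=k}K_{ij}\hat c_i\hat c_j-\hat c_k\sum_{j=1}^N K_{kj}\hat c_j,\qquad k=1,\dots,N,
\end{equation}
possibly with a source of monomers added. Below, $\hat c_1,\dots,\hat c_N$ may be any continuous functions on $[0,T]$.

\subsection{General framework}

The densities are modelled as $\hat c_k(t)\approx F(k,\bfp(t))$, where $F:\Natural\times\Real^m\to\Real_{\ge0}$ is fixed. The coefficients $\bfp(t)$ are in turn modelled by the output of a system
\begin{equation}\label{eq:system}
\dot\bfx=f(\bfx,\theta),\qquad \bfx(0)=\bfx_0,\qquad \bfy_\Theta(t)=h(\bfx(t),\theta),\qquad \Theta=(\bfx_0,\theta)\in\Real^n\times\Real^d,
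\end{equation}
with locally Lipschitz $f$ and $h$. One chooses $\hat\Theta$ from data on $[0,\tau]$, where $0<\tau\le T$, and predicts $\hat c_k(t)$ by $F(k,\bfy_{\hat\Theta}(t))$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\psi\|_s=\max_{t\in[0,s]}\|\psi(t)\|$. Distances between vectors $\Theta$ are measured in a fixed but arbitrary norm $|\cdot|$ on $\Real^{n+d}$.

\section{Accuracy of knowledge-informed prediction}\label{sec:bounds}

\subsection{Technical assumptions}

The hypotheses in this subsection are those of \cite{LTB}.

\begin{assume}[Lipschitz dynamics]\label{as:1}
The vector $\Theta$ ranges over a compact set $\Omega=\Omega_x\times\Omega_\theta$. For every $\Theta\in\Omega$, the solution of (\ref{eq:system}) exists on $[0,T]$ and stays in a set $\Pi$. On $\Pi\times\Omega_\theta$, the map $f$ has Lipschitz constants $L_x>0$ in $\bfx$ and $L_\theta$ in $\theta$, and the map $h$ has Lipschitz constants $L_h$ in $\bfx$ and $L_{h,\theta}$ in $\theta$.
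\end{assume}

The vectors that cannot be told apart from $\Theta$ on the short interval form the set
\[
\mathcal E(\Theta)=\{\Theta'\in\Omega \mid \bfy_{\Theta'}=\bfy_\Theta \text{ on } [0,\tau]\}.
\]

\begin{assume}[Inference from the short interval]\label{as:2}
For each $\hat\Theta\in\Omega$ there is a strictly increasing function $\beta:\Real_{\ge0}\to\Real_{\ge0}$, which may depend on $\hat\Theta$ and $\tau$, such that
\[
\beta\Big(\min_{\Theta'\in\mathcal E(\Theta)}|\hat\Theta-\Theta'|\Big)\le\|\bfy_{\hat\Theta}-\bfy_\Theta\|_\tau\quad\text{for all }\Theta\in\Omega .
\]
\end{assume}
In \cite{LTB} the function is called strictly monotone. This is the same requirement, since $\Theta=\hat\Theta$ forces $\beta(0)=0$. If $s$ is outside the range of $\beta$, we read $\beta^{-1}(s)$ as $\sup\{r\mid\beta(r)\le s\}$.

\begin{assume}[Lipschitz reconstruction]\label{as:3}
The maps $F(k,\cdot)$ have a common Lipschitz constant $L_p$.
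\end{assume}

For $s\in\{\tau,T\}$, let $\mathcal H_s$ be a class of continuous functions $[0,s]\to\Real^m$. Let $\mathcal P_s$ be the set, taken to be non-empty, of those $\bfp\in\mathcal H_s$ that minimise $\max_{k\le N}\|F(k,\bfp)-\hat c_k\|_s$. The numbers $\Delta_\tau,\gamma_\tau,\delta_T,\epsilon_{\rm opt}$ satisfy
\begin{align}
\|\bfp^\ast-\bfp\|_\tau&\le\Delta_\tau &&\text{for all }\bfp^\ast\in\mathcal P_\tau,\ \bfp\in\mathcal P_T,\label{eq:Delta}\\
\|\bfy_{\Theta'}-\bfy_\Theta\|_T&\le\gamma_\tau &&\text{for all }\Theta\in\Omega,\ \Theta'\in\mathcal E(\Theta),\label{eq:gamma}\\
\min_{\Theta\in\Omega}\|\bfp-\bfy_\Theta\|_T&\le\delta_T &&\text{for all }\bfp\in\mathcal P_T,\label{eq:delta}\\
\max_{k\le N}\|F(k,\bfp)-\hat c_k\|_T&=\epsilon_{\rm opt} &&\text{for all }\bfp\in\mathcal P_T.\label{eq:opt}
\end{align}
The minima over $\Omega$ and $\mathcal E(\Theta)$ are attained by compactness, since $\bfy_\Theta$ is continuous in $\Theta$ by Part 1 of the proof below.

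\subsection{Error bound for a general system}

Put
\[
A=L_he^{L_xT},\qquad B=L_h\frac{L_\theta}{L_x}\big(e^{L_xT}-1\big)+L_{h,\theta},\qquad
\Lambda=\max_{|(v,w)|=1}\big(A\|v\|+B\|w\|\big),
\]
where $v\in\Real^n$ and $w\in\Real^d$.

\begin{thm}[Extrapolation error]\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} and (\ref{eq:Delta})--(\ref{eq:opt}) hold. Let $\hat\Theta\in\Omega$ satisfy $\|\bfy_{\hat\Theta}-\bfp^\ast\|_\tau\le\epsilon_\tau$ for some $\bfp^\ast\in\mathcal P_\tau$, and let $\beta$ be its function from Assumption \ref{as:2}. Then, for all $k\le N$,
\begin{equation}\label{eq:main}
\|F(k,\bfy_{\hat\Theta})-\hat c_k\|_T\le L_p\,\Lambda\,\beta^{-1}(\epsilon_\tau+\Delta_\tau+\delta_T)+L_p(\gamma_\tau+\delta_T)+\epsilon_{\rm opt}.
\end{equation}
\end{thm}

{\it Proof of Theorem \ref{thm:main}.} {\it Part 1.} Let $\bfx,\bfx'$ be the solutions for $\Theta=(\bfx_0,\theta)$ and $\Theta'=(\bfx_0',\theta')$ in $\Omega$, and set
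\[
u(t)=\|\bfx(t)-\bfx'(t)\|+\frac{L_\theta}{L_x}\|\theta-\theta'\|.
\]
Assumption \ref{as:1} gives $\|\dot\bfx-\dot\bfx'\|\le L_xu$, so $u(t)\le u(0)+L_x\int_0^tu(s)\,ds$. Let $M$ be the maximum of $e^{-L_xt}u(t)$ on $[0,T]$, attained at $t_0$. Then
\[
Me^{L_xt_0}=u(t_0)\le u(0)+M\big(e^{L_xt_0}-1\big),
\]
so $M\le u(0)$. Hence $u(t)\le e^{L_xT}u(0)$ on $[0,T]$, that is,
\[
\|\bfx(t)-\bfx'(t)\|\le e^{L_xT}\|\bfx_0-\bfx_0'\|+\frac{L_\theta}{L_x}\big(e^{L_xT}-1\big)\|\theta-\theta'\|.
\]
Applying $h$ yields
\begin{equation}\label{eq:lip}
\|\bfy_\Theta-\bfy_{\Theta'}\|_T\le A\|\bfx_0-\bfx_0'\|+B\|\theta-\theta'\|\le\Lambda|\Theta-\Theta'|.
\end{equation}

{\it Part 2.} Take any $\bfp\in\mathcal P_T$ and, by (\ref{eq:delta}), a $\Theta\in\Omega$ with $\|\bfp-\bfy_\Theta\|_T\le\delta_T$. By (\ref{eq:Delta}),
\[
\|\bfy_{\hat\Theta}-\bfy_\Theta\|_\tau\le\|\bfy_{\hat\Theta}-\bfp^\ast\|_\tau+\|\bfp^\ast-\bfp\|_\tau+\|\bfp-\bfy_\Theta\|_\tau\le\epsilon_\tau+\Delta_\tau+\delta_T=:\eta .
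\]
Assumption \ref{as:2} therefore provides $\Theta'\in\mathcal E(\Theta)$ with $|\hat\Theta-\Theta'|\le\beta^{-1}(\eta)$. By (\ref{eq:lip}) and (\ref{eq:gamma}),
\[
\|\bfy_{\hat\Theta}-\bfp\|_T\le\|\bfy_{\hat\Theta}-\bfy_{\Theta'}\|_T+\|\bfy_{\Theta'}-\bfy_\Theta\|_T+\|\bfy_\Theta-\bfp\|_T\le\Lambda\beta^{-1}(\eta)+\gamma_\tau+\delta_T .
\]
By Assumption \ref{as:3} and (\ref{eq:opt}), the left side of (\ref{eq:main}) is at most $L_p\|\bfy_{\hat\Theta}-\bfp\|_T+\epsilon_{\rm opt}$. $\square$

\begin{rem}[The original constant]\label{rem:constant}\normalfont
Theorem 2 of \cite{LTB} is inequality (\ref{eq:main}) with $\Lambda$ replaced by
\[
\Lambda_0=L_h\left(\frac{\max\{L_x,L_\theta\}}{L_x}\big(e^{L_xT}-1\big)+1\right)+L_{h,\theta}.
\]
Bounding the maximum below by $L_x$ gives $A\le\Lambda_0$, and bounding it below by $L_\theta$ gives $B\le\Lambda_0$. For the sum norm $|(v,w)|=\|v\|+\|w\|$ we thus have $\Lambda=\max\{A,B\}\le\Lambda_0$, and the original theorem follows.

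For the Euclidean norm, $\Lambda=\sqrt{A^2+B^2}\le\sqrt2\,\Lambda_0$. If $A^2+B^2\le\Lambda_0^2$, the original theorem again follows. If $A^2+B^2>\Lambda_0^2$ and $L_h,L_p>0$, it is false, by Proposition \ref{prop:sharp} in the Appendix.
\end{rem}

\subsection{Error bound for neural networks}

The predictors used in \cite{LTB} are the networks
\[
y_\Theta(t)=\sum_{j=1}^{N_1}W^2_j\,\sigma(W^1_jt+b^1_j)+b^2,\qquad\sigma(s)=\frac1{1+e^{-s}},
\]
which are outputs of systems of logistic equations \cite{TLP}. Here we let $\Theta=(W^2,W^1,b^2,b^1)$ range over the box $\Omega$ given by $|W_j^2|\le a_1$, $|W_j^1|\le a_2$, $|b^2|\le a_3$, $|b^1_j|\le a_4$, with the Euclidean norm.

\begin{corollary}[Sigmoid networks]\label{cor:nn}
Let Assumptions \ref{as:2} and \ref{as:3} hold for this family, and let $\mathcal H_s$ consist of the networks restricted to $[0,s]$. With $\Delta_\tau$, $\epsilon_{\rm opt}$, $\hat\Theta$, $\epsilon_\tau$ and $\beta$ as in Theorem \ref{thm:main}, we have for all $k\le N$
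\[
\|F(k,y_{\hat\Theta})-\hat c_k\|_T\le L_p\Lambda_{\rm NN}\,\beta^{-1}(\epsilon_\tau+\Delta_\tau)+\epsilon_{\rm opt},\qquad
\Lambda_{\rm NN}=\sqrt{N_1+1}+\frac{a_1\sqrt{N_1}}4(1+T).
\]
\end{corollary}

{\it Proof of Corollary \ref{cor:nn}.} Since $0<\sigma<1$ and $0<\sigma'\le1/4$, the derivatives of $y_\Theta(t)$ in $W_j^2$, $b^2$, $b_j^1$ and $W_j^1$ are at most $1$, $1$, $a_1/4$ and $a_1T/4$ in absolute value. The gradient thus has norm at most $\Lambda_{\rm NN}$. The box is convex, so $\|y_\Theta-y_{\Theta'}\|_T\le\Lambda_{\rm NN}|\Theta-\Theta'|$. Such an estimate is all that Part 2 takes from Part 1. We may put $\delta_T=0$ by the choice of $\mathcal H_T$, and $\gamma_\tau=0$ because networks are analytic in $t$. $\square$

\begin{rem}[The original network bound]\normalfont
Corollary 1 of \cite{LTB} has an extra term $L_p\gamma_\tau$, and in place of $\Lambda_{\rm NN}$ it has
\[
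a_1\sqrt{N_1}\left(\frac{\max\{a_2,1/4\}}{a_2}\big(e^{a_2\sqrt{N_1}T}-1\big)+1\right)+\sqrt{N_1+1}.
\]
This is at least $\Lambda_{\rm NN}$, because $e^z-1\ge z$. Appending the initial states $\sigma(b_j^1)$ to $\Theta$, as is done there, can only increase distances and so preserves our estimate. That corollary is therefore valid as printed, even with the Euclidean norm.
\end{rem}

\section{Discussion}\label{sec:discussion}

The idea of inferring parameters on $[0,\tau]$ and propagating their error to $[0,T]$ belongs to \cite{LTB}. The proof there runs through more than twenty displayed formulas, against six here. The saving comes from removing two constructions.

The first is the set $\Omega^\ast$ of all $\Theta$ whose output is within $\delta_T$ of \emph{every} element of $\mathcal P_T$. The original proof forms the union of the classes $\mathcal E(\Theta)$ over $\Omega^\ast$ and minimises over this union. Part 2 uses one $\bfp$ and one $\Theta$ instead. This also closes a gap, because (\ref{eq:delta}) does not make $\Omega^\ast$ non-empty: the set is empty whenever $\delta_T=0$ and $\mathcal P_T$ has two elements.

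The second is a translated copy of the fitted trajectory. The original proof derives an initial value problem for it, estimates it by a quoted inhomogeneous integral inequality, and then translates back. In Part 1 the function $u$ carries both the initial error and the parameter error, and none of these steps is needed. The discrepancy in the norm arises in this passage of \cite{LTB}, which uses
\[
L_x\|\bfx_0-\bfx_0'\|+L_\theta\|\theta-\theta'\|\le\max\{L_x,L_\theta\}\,|\Theta-\Theta'|.
\]
This holds for the sum norm but not for the Euclidean one.

We claim no novelty for the tools. Estimate (\ref{eq:lip}) is the classical dependence of solutions on their data \cite{Gronwall,Bellman,HubbardWest}. Treating parameters as constant state variables is a textbook device, and the exponentially weighted maximum goes back to Bielecki \cite{Bielecki}. Comparison with a nearby element of the model, followed by a stability estimate, is the usual argument in optimal recovery; see, e.g., \cite{CDMN}.

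As in \cite{LTB}, the bound is conditional. It does not determine $\beta$ or $\Delta_\tau$ for any particular aggregation kernel.

\section{Conclusion}\label{sec:conclusion}

The extrapolation bound for knowledge-informed neuro-integrators follows from one maximum argument and two chains of triangle inequalities. This proof gives the theorem of \cite{LTB} for the sum norm and its optimal correction for the Euclidean norm. For sigmoid networks it gives a constant that is linear in $T$.

\section*{Appendix}

\subsection{Optimality of the constant}

\begin{prop}[Sharpness]\label{prop:sharp}
Let $|\cdot|$ be the sum norm or the Euclidean norm. Fix $0<\tau\le T$, constants $L_x,L_h,L_p>0$ and $L_\theta,L_{h,\theta}\ge0$, and continuous data $\hat c_1,\dots,\hat c_N$. For every $\Lambda'\in[0,\Lambda)$ there is an example satisfying all hypotheses of Theorem \ref{thm:main} in which (\ref{eq:main}) fails with $\Lambda'$ in place of $\Lambda$.
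\end{prop}

{\it Proof of Proposition \ref{prop:sharp}.} Take $n=d=m=1$ and
\[
f(x,\theta)=L_xx+L_\theta\theta,\qquad h(x,\theta)=L_hx+L_{h,\theta}\theta,\qquad F(k,p)=L_p\max\{p,0\}.
\]
Assumptions \ref{as:1} and \ref{as:3} hold for any compact $\Omega_x\times\Omega_\theta$, and
\[
y_\Theta(t)=L_he^{L_xt}x_0+\Big(L_h\frac{L_\theta}{L_x}\big(e^{L_xt}-1\big)+L_{h,\theta}\Big)\theta .
\]
Choose $a,b\ge0$ with $|(a,b)|=1$ and $Aa+Bb=\Lambda$. For $R>0$ let
\[
\Omega=\{0,Ra\}\times\{0,Rb\},\qquad\hat\Theta=(Ra,Rb).
\]
Then $\Omega$ has diameter $R$, all outputs take values in $[0,R\Lambda]$ on $[0,T]$, and $y_{\hat\Theta}(T)=R\Lambda$.

Let $\mathcal H_s$ be the finite set of outputs restricted to $[0,s]$. We may take $\delta_T=0$ and $\epsilon_\tau=\Delta_\tau=R\Lambda$. Outputs are analytic in $t$, so we may also take $\gamma_\tau=0$. The zero function lies in $\mathcal H_T$, so $\epsilon_{\rm opt}\le C:=\max_k\|\hat c_k\|_T$.

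It remains to verify Assumption \ref{as:2}. By analyticity, $y_{\hat\Theta}$ does not vanish identically on $[0,\tau]$. Hence the finitely many numbers $\|y_\Theta-y_{\Theta'}\|_\tau$ have a least positive value $\mu\le R\Lambda$. Let $\beta$ be continuous and strictly increasing, with
\[
\beta(0)=0,\qquad\beta(R)=\mu,\qquad\beta(R+1)=2R\Lambda .
\]
If two outputs agree on $[0,\tau]$, both sides of the inequality in Assumption \ref{as:2} vanish. Otherwise its left side is at most $\beta(R)=\mu$ and its right side is at least $\mu$. So this one function $\beta$ serves every point of $\Omega$.

The error at $t=T$ is at least $L_pR\Lambda-C$, and $\beta^{-1}(\epsilon_\tau+\Delta_\tau+\delta_T)=R+1$. Inequality (\ref{eq:main}) with $\Lambda'$ would give
\[
L_pR\Lambda-C\le L_p\Lambda'(R+1)+C,
\]
which fails for large $R$. $\square$

\subsection{A counterexample for the Euclidean norm}

In the construction above, take $L_x=L_\theta=L_h=L_p=1$ and $L_{h,\theta}=0$. Then $\Lambda_0=A=e^T$ and $B=e^T-1$. For the Euclidean norm, $\Lambda>\Lambda_0$ for every $T>0$, and $\Lambda/\Lambda_0\to\sqrt2$ as $T\to\infty$.

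For a numerical instance, let $e^T=4$, so that $\Lambda_0=4$ and $\Lambda=5$. Let $R=10$, so that $\hat\Theta=(8,6)$. Take $\hat c_1(t)=1/(1+t)$, which solves (\ref{eq:smol}) with $N=1$ and $K_{11}=1$ and has $C=1$. The prediction at time $T$ is $4\cdot8+3\cdot6=50$, so the error is at least $49$. The bound with the constant $\Lambda_0$ is at most $4\cdot11+1=45$.

\end{document}
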